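\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\regret}{regret}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
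\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Tight regret bounds for $k$-submodular selection games\\ and prefix algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soma reduced online $k$-submodular maximization to a selection game and gave the rate $O(k\sqrt{T})$ for both its monotone and nonmonotone versions.
We determine the optimal rates for $T\ge k^2$.
They are $\Theta((kT)^{1/3})$ in the monotone game, $\Theta(k)$ in the nonmonotone game with $k\ge3$, and $\Theta(\sqrt T)$ in the nonmonotone game with $k=2$.
We then prove lower bounds for the maximization problem itself.
They hold, regardless of running time, for every \emph{prefix algorithm}, which labels the $j$th element using only the restrictions of past functions to the first $j$ elements.
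At Soma's approximation ratios, the optimal regrets of prefix algorithms in the three cases are $\Theta((n^2kT)^{1/3})$, $\Theta(nk)$, and $\Theta(\sqrt{nT})$, for sufficiently large $n$ and horizons from $nk^2$ up to an exponential in $n$.
All three are attained in polynomial time.
\end{abstract}

\section{Introduction}
\emph{$k$-submodular functions} describe diminishing returns when each element of a ground set $V=\{1,\dots,n\}$ may receive one of $k$ labels~\cite{Huber2012,Ward2016}.
Their domain is $(k+1)^V=\{0,1,\dots,k\}^V$, where $0$ means ``unlabeled''.
For offline maximization, Iwata, Tanigawa, and Yoshida~\cite{Iwata2016} obtained the ratio $1/2$ for nonnegative functions and $\frac{k}{2k-1}$ for nonnegative monotone functions.

In \emph{online $k$-submodular maximization}, a player chooses $\bx_t\in(k+1)^V$ in round $t=1,\dots,T$ and afterwards gets oracle access to a $k$-submodular function $f_t:(k+1)^V\to[0,1]$.
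The \emph{$\rho$-regret} is
\begin{align}
\regret_\rho=\rho\max_{\bo\in(k+1)^V}\sum_{t=1}^T f_t(\bo)-\sum_{t=1}^T f_t(\bx_t).
\end{align}
Soma~\cite{Soma2019} gave the bound $O(nk\sqrt T)$ on the expected regret at both of the ratios above.
His algorithm has one learner for each element.
The learner plays a \emph{$k$-submodular selection game}, in which it observes marginal gains with respect to the earlier elements but is also judged by marginal gains that it never sees.
The technical core of~\cite{Soma2019} is the rate $O(k\sqrt T)$ for this game.

\subsection{Our contribution}
This paper determines how far the game and the architecture built on it can be improved.
We call an online algorithm a \emph{prefix algorithm} if, for a fixed order of $V$, the label of element $j$ depends only on a shared random seed and on the restrictions of the past functions to the elements $1,\dots,j$.
Soma's algorithm has this property, whichever selection algorithms are plugged into it.
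The class also allows correlated labels, unlimited time, and unlimited queries to these restrictions.

Our results are as follows.
The statements on games assume $T\ge k^2$.
The statements on regret assume an oblivious adversary, $T\ge nk^2$, and $n$ larger than an absolute constant.
\begin{itemize}
\item The monotone game has optimal rate $\Theta((kT)^{1/3})$ for every $k\ge2$.
For monotone functions and $T\le(2k)^{n/2-1}$, the optimal $\frac{k}{2k-1}$-regret of prefix algorithms is $\Theta((n^2kT)^{1/3})$.
\item For $k\ge3$, the nonmonotone game has optimal rate $\Theta(k)$, and the optimal $1/2$-regret of prefix algorithms is $\Theta(nk)$.
\item For $k=2$, the nonmonotone game has optimal rate $\Theta(\sqrt T)$.
For $T\le e^{n/24}$, the optimal $1/2$-regret of prefix algorithms is $\Theta(\sqrt{nT})$.
\end{itemize}
Thus one bound in~\cite{Soma2019} splits into three, and its factor $\sqrt T$ is necessary for prefix algorithms only in the nonmonotone case with two labels.
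The upper bounds are attained in polynomial time and need no upper limit on $T$.
The condition $T\ge nk^2$ holds whenever $nk\sqrt T$ is below the trivial bound $T$.

Some restriction on the algorithm is unavoidable in these lower bounds.
Multiplicative weights over all $k^n$ complete labelings, with a constant learning rate, has $2/3$-regret $O(n\log k)$~\cite{Arora2012}.
We make no claim about algorithms outside the prefix class, including those that run in polynomial time.

The cube root has the following explanation.
A player of the monotone game keeps a weight vector $\btheta$ on the labels.
Blackwell's halfspace condition is tight only at uniform $\btheta$, and it has quadratic slack elsewhere.
A potential built from the tangent function uses this slack to reduce the additive cost of losing $\varepsilon$ in the ratio from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$.
In the matching lower bound, the posterior of the hidden label is a martingale whose steps are very short near the uniform distribution.

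A lower bound for a game does not by itself bound the regret, because the other elements might gain more than the ratio requires.
We construct functions on which their surplus is exponentially small.
For $k=2$ there is a further obstacle: the hard sequence of the game uses negative marginal gains, and making the rewards nonnegative by adding a constant gives the player a linear surplus.
We instead add a term that almost always vanishes on the player's own labeling.

\subsection{Related work}
For ordinary submodular functions, Roughgarden and Wang~\cite{Roughgarden2018} obtained $1/2$-regret $O(n\sqrt T)$.
Harvey, Liaw, and Soma~\cite{Harvey2020} improved it to $O(\sqrt{nT})$ by adding up data-dependent bounds over the elements, and our upper bound for $k=2$ is an adaptation of their idea.
Niazadeh et al.~\cite{Niazadeh2023} developed a general approachability reduction for greedy algorithms, with $\sqrt T$ regret under full information.
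Mannor and Perchet~\cite{Mannor2013} studied when approachability can be faster than Blackwell's rate.

Oshima~\cite{Oshima2021} showed that the offline ratio $1/2$ can be exceeded for $k\ge3$.
Recently, Aggarwal~\cite{Aggarwal2026} obtained $O(\sqrt T)$ regret for nonmonotone functions at the ratio $(\sqrt{17}-3)/2$ for $k=3,4$ and $\frac{k}{2k-1}$ for $k\ge5$.
In view of these results, a bounded $1/2$-regret for $k\ge3$ is to be expected, and our contribution in that case is its exact order for prefix algorithms.
Chen~\cite{Chen2026} proved that $\frac k{2k-1}$ is the offline value-oracle threshold for monotone functions.
His theorem concerns the ratio, whereas ours concern the additive term at a given ratio.

Our hard functions use hidden random labels, as in~\cite{Feige2011,Iwata2016,Chen2026}.
Giving each element its own share of the rounds follows Hazan and Kale~\cite{Hazan2012}.
Lower bounds for restricted greedy-like algorithms were studied offline by Huang and Borodin~\cite{Huang2014}.

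\subsection{Organization}
Section~\ref{sec:pre} reviews selection games and defines prefix algorithms.
Section~\ref{sec:game} determines the rates of the games.
Section~\ref{sec:regret} determines the regret of prefix algorithms.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\Delta_k$ for the probability simplex, $\be_i$ for the $i$th unit vector, and $\norm{\cdot}$ for the Euclidean norm.
Throughout, $k\ge2$, the horizon is known to the player, and all implicit constants are absolute. Put
\[
\alpha_k=1-\frac1k,\qquad \rho_k=\frac1{1+\alpha_k}=\frac{k}{2k-1}.
\]
A \emph{random sign} is uniform on $\{-1,1\}$.
A sum $S$ of $T$ independent random signs satisfies $\E\abs S\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{T/3}$.

\subsection{$k$-submodular functions}
Write $\bx\le\by$ if $\by$ agrees with $\bx$ wherever $\bx$ is nonzero.
Monotonicity refers to this order.
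If $x(j)=0$, let $\Delta_{j,i}f(\bx)=f(\bx+i\be_j)-f(\bx)$.
By Ward and \v{Z}ivn\'y~\cite{Ward2016}, $f$ is $k$-submodular if and only if it satisfies the following conditions.
\begin{description}
\item[Pairwise monotonicity] Every \emph{pair sum} $\Delta_{j,i}f(\bx)+\Delta_{j,i'}f(\bx)$ with $i\ne i'$ is nonnegative.
\item[Orthant submodularity] Every \emph{second difference} $\Delta_{j,i}\Delta_{j',i'}f(\bx)$ with $j\ne j'$ is nonpositive.
\end{description}
For $k=2$ we say \emph{bisubmodular}.
By the first condition, giving an unlabeled element a uniformly random label does not decrease $f$ in expectation.
In particular, some maximizer labels every element.

\subsection{$k$-submodular selection games}
Let $Y$ consist of the pairs $(\ba,\bb)\in[-1,1]^k\times[-1,1]^k$ with $a(i)\le b(i)$ for all $i$, and with $a(i)+a(i')\ge0$ and $b(i)+b(i')\ge0$ for all $i\ne i'$.
Let $Y_+$ consist of the nonnegative pairs in $Y$.
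In round $t$, the player chooses $\bp_t\in\Delta_k$, the adversary chooses $(\ba_t,\bb_t)$, and only $\bb_t$ is revealed.
The adversary's set is $Y$ in the \emph{nonmonotone game} and $Y_+$ in the \emph{monotone game}. Define
\begin{align}
R_\alpha(i)=\sum_{t\in[T]}\bigl(a_t(i)-\ba_t^\top\bp_t-\alpha\,\bb_t^\top\bp_t\bigr).
\end{align}
An \emph{$\alpha$-selection algorithm with rate $g$} guarantees $\max_iR_\alpha(i)\le g$.
Soma~\cite{Soma2019} takes $\alpha=1$ in the nonmonotone game and $\alpha=\alpha_k$ in the monotone game.

His reduction runs a selection algorithm $\caA_j$ for each $j\in V$.
In round $t$ it samples the labels $x_t(j)$ independently from the distributions proposed by the $\caA_j$.
It then gives $\caA_j$ the feedback
$b^{(j)}_t(i)=\Delta_{j,i}f_t(x_t(1),\dots,x_t(j-1),0,\dots,0)$.

\begin{lemma}[{\cite[proof of Theorem~3.6]{Soma2019}}]\label{lem:reduction}
Fix $f_1,\dots,f_T$, $\bo\in[k]^V$, and $\alpha\ge0$, and let
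\[
a^{(j)}_t(i)=\Delta_{j,i}f_t(x_t(1),\dots,x_t(j-1),0,o(j+1),\dots,o(n)).
\]
Then $(\ba_t^{(j)},\bb_t^{(j)})$ lies in $Y$, and in $Y_+$ if $f_t$ is monotone.
If $R_\alpha^{(j)}$ refers to the game of $\caA_j$, then
\[
\E\sum_{t}\bigl(f_t(\bo)-(1+\alpha)f_t(\bx_t)\bigr)\le\sum_{j\in V}\E R^{(j)}_\alpha(o(j)).
\]
\end{lemma}
\begin{proof}
The first claim follows from the two conditions above.
Telescoping gives $f_t(\bo)-f_t(\bx_t)=\sum_j\bigl(a_t^{(j)}(o(j))-a_t^{(j)}(x_t(j))\bigr)$ and $f_t(\bx_t)\ge\sum_jb_t^{(j)}(x_t(j))$.
Given the earlier rounds, $x_t(j)$ is independent of $(\ba_t^{(j)},\bb_t^{(j)})$, so taking expectations proves the second claim.
\end{proof}

\subsection{Prefix algorithms}
Let $f|_j$ be the restriction of $f$ to the vectors that vanish outside $[j]$.

\begin{definition}
An online algorithm is a \emph{prefix algorithm} if, for all $t$ and $j$, the entry $x_t(j)$ is a function of $f_1|_j,\dots,f_{t-1}|_j$ and of a random seed common to all rounds and elements.
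\end{definition}

By induction on $j$, the reduction above always yields a prefix algorithm.
We prove lower bounds with a random sequence $f_1,\dots,f_T$ drawn before the first round.
We may assume that the algorithm never plays $0$, since a uniformly random label is at least as good.
We may then fix the seed.
These two conventions apply in the next lemma and in the lower bounds of Section~\ref{sec:regret}.

\begin{lemma}\label{lem:guess}
Let $W\subseteq V$.
Suppose that $f_1,\dots,f_T$ are determined by independent uniform labels $o(j)\in[k]$ $(j\in W)$ and by random data $Z$ independent of them.
Suppose that for each $j\in W$, no $f_t|_j$ depends on the labels $o(l)$ with $l\in W$ and $l\ge j$.
Then, for a prefix algorithm and each $t$, the events $x_t(j)=o(j)$ $(j\in W)$ are independent and have probability $1/k$, conditionally on $Z$.
\end{lemma}
\begin{proof}
The data $Z$ and the labels $o(l)$ with $l<j$ determine $x_t(1),\dots,x_t(j)$ and all the earlier events.
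Given them, $o(j)$ is still uniform.
\end{proof}

\section{Optimal rates for $k$-submodular selection games}\label{sec:game}
In this section, we prove the following theorem.

\begin{theorem}\label{thm:game}
Let $T\ge k^2$. The optimal rate of an $\alpha$-selection algorithm is
\begin{enumerate}
\item[(i)] $\Theta((kT)^{1/3})$ in the monotone game with $\alpha=\alpha_k$ and $k\ge2$;
\item[(ii)] $\Theta(k)$ in the nonmonotone game with $\alpha=1$ and $k\ge3$;
\item[(iii)] $\Theta(\sqrt T)$ in the nonmonotone game with $\alpha=1$ and $k=2$.
\end{enumerate}
The upper bounds are attained by deterministic polynomial-time algorithms.
The lower bounds also hold in expectation for randomized algorithms.
\end{theorem}

\subsection{Lower bounds}
Our adversary draws $\bb_1,\dots,\bb_T\in[0,1]^k$ and a label $i^*$ in advance, and sets $\ba_t=b_t(i^*)\be_{i^*}$.
Then $(\ba_t,\bb_t)\in Y_+$, and $R_\alpha(i^*)$ equals
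\begin{align}\label{eq:Lambda}
\Lambda_\alpha=\sum_{t\in[T]}\Bigl(b_t(i^*)\bigl(1-p_t(i^*)\bigr)-\alpha\,\bb_t^\top\bp_t\Bigr).
\end{align}
It suffices to consider deterministic players.

\begin{lemma}\label{lem:cube}
There is an absolute constant $c_0>0$ with the following property.
For $T\ge k^2$, some distribution of $(\bb_1,\dots,\bb_T,i^*)$ gives $\E\Lambda_{\alpha_k}\ge c_0(kT)^{1/3}$ against every player.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_k$, $x_0=1/(64k)$, and $\delta=(kT)^{-1/3}/256$, so that $\delta\le x_0/4$.
Let $\sigma_t(i)$ be independent random signs, and let $\E_t$ denote expectation conditional on the signs of the rounds before $t$.
We define a process $\bX_t\in\bbR^k$ with $X_0(i)=x_0$, and put
\[
v_t(i)=X_t(i)-\frac1k\sum_{i'}X_t(i'),\qquad\theta_t(i)=\frac1k+v_t(i).
\]
Round $t$ is \emph{active} if $\norm{\bX_{t-1}}_1\le1/16$. In an active round, let
\begin{gather*}
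X_t(i)=X_{t-1}(i)+8\sigma_t(i)X_{t-1}(i)^2+\delta^3,\\
b_t(i)=\mu_t(i)+\frac{\sigma_t(i)}4,\qquad\text{where}\quad
\mu_t(i)=\frac{1/2-2\alpha X_{t-1}(i)^2}{1+v_{t-1}(i)}.
\end{gather*}
In an inactive round, let $\bX_t=\bX_{t-1}$ and $\bb_t=\bfzero$.
The active rounds form an initial segment $1,\dots,\tau$.

By induction, $X_t(i)\ge\delta^3$ and $\norm{\bX_t}_1\le3/32+k\delta^3<1$.
Hence $\btheta_t\in\Delta_k$.
In an active round we have $\abs{v_{t-1}(i)}\le1/16$, so $\mu_t(i)\in[1/4,3/4]$ and $\bb_t\in[0,1]^k$.
The drift $\delta^3$ cancels in $\bv_t$, so $\btheta_t$ is a martingale.
Draw $i^*$ from $\btheta_T$.
Its conditional distribution given the signs of the first $t$ rounds is then $\btheta_t$.

We first compute the contribution of an active round $t$.
Abbreviate $\bX_{t-1},\bv_{t-1},\btheta_{t-1}$ to $\bX,\bv,\btheta$.
Since $\theta(i)=1+v(i)-\alpha$,
\[
\E_t[\theta_t(i)b_t(i)]=\theta(i)\mu_t(i)+2\alpha X(i)^2=\tfrac12-\alpha\mu_t(i).
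\]
The conditional expectation of the $t$th term of~\eqref{eq:Lambda} is therefore
\begin{align*}
\sum_i(1-p_t(i))\bigl(\tfrac12-\alpha\mu_t(i)\bigr)-\alpha\sum_i\mu_t(i)p_t(i)
&=\alpha\sum_i\bigl(\tfrac12-\mu_t(i)\bigr)\\
&=\alpha\sum_i\frac{2\alpha X(i)^2-v(i)^2/2}{1+v(i)},
\end{align*}
where the last step uses $\sum_iv(i)=0$.
This does not depend on $\bp_t$.
As $\alpha\ge1/2$ and $\norm\bv\le\norm\bX$, it is at least $\frac12(\frac{16}{17}-\frac8{15})\norm\bX^2\ge\norm\bX^2/5$. Thus
\begin{align}\label{eq:energy}
\E\Lambda_\alpha\ge\frac15\,\E\sum_{t\le\tau}\norm{\bX_{t-1}}^2.
\end{align}

Next we bound the right side from below.
In an active round, $X_t(i)/X(i)=1+s+q$ with $s=8\sigma_t(i)X(i)\in[-1/2,1/2]$ and $q=\delta^3/X(i)\in(0,1]$.
We have
\[
\ln(1+s+q)\ge\ln(1+s)+\ln(1+2q/3)\ge s-s^2+q/2.
\]
Also $\delta^3/x+x^2\ge\delta^2$ for every $x>0$.
Hence $\E_t\ln(X_t(i)/X(i))\ge\delta^2/2-65X(i)^2$.
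Summing over the active rounds gives
\[
\frac{\delta^2}2\E\tau-65\,\E\sum_{t\le\tau}X_{t-1}(i)^2
\le\E\ln\frac{X_T(i)}{x_0}
\le\frac{\E X_T(i)}{x_0}-1
=\frac{\delta^3}{x_0}\E\tau\le\frac{\delta^2}4\E\tau .
\]
So $\E\sum_{t\le\tau}X_{t-1}(i)^2\ge\delta^2\E\tau/260$ for every $i$.

Finally, $\tau<T$ implies $\norm{\bX_T}_1>1/16$, whereas $\E\norm{\bX_T}_1\le1/64+k\delta^3T\le1/32$.
Markov's inequality gives $\E\tau\ge T/2$.
By~\eqref{eq:energy}, $\E\Lambda_\alpha\ge k\delta^2T/2600$, which is a constant multiple of $(kT)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $k\ge50$ and $s=\lfloor k/50\rfloor$.
For the horizon $s^2$, some distribution of $(\bb_1,\dots,\bb_{s^2},i^*)$ gives $\E\Lambda_{\alpha_k}\ge\E\Lambda_1\ge0.19s$ against every player.
\end{lemma}
\begin{proof}
Split $[k]$ into two groups, each of size at least $k/3$.
Let $\bb_t$ be the indicator vector of a uniformly random group, independently for each $t$.
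Let $i^*$ be uniform in the group that is chosen more often, with ties broken arbitrarily.
Then $\E\sum_tb_t(i^*)\ge s^2/2+s/4$, $\E[\bb_t^\top\bp_t]=1/2$, and $\E p_t(i^*)\le3/k$.
Thus $\E\Lambda_1\ge s/4-3s^2/k\ge0.19s$.
\end{proof}

\subsection{Selection algorithms}
Fix $\varepsilon\in(0,1/k]$ and let $\alpha=\alpha_k+\varepsilon$.
We aim for the rate $O(\sqrt{k/\varepsilon})$, independently of $T$. Put
\[
\kappa=\frac1{400},\qquad\delta=\sqrt{\frac\varepsilon k},\qquad H=\frac\pi{2\kappa\delta},\qquad d(s)=\Bigl(s-\frac1k\Bigr)^2+\delta^2 .
\]
For $\abs x<H$, let $w(x)$ be the point of $[0,1]$ nearest to $1/k+\delta\tan(\kappa\delta x)$.
Let $w(x)=0$ for $x\le-H$ and $w(x)=1$ for $x\ge H$.
Then $w$ is continuous and piecewise smooth, and $0\le w'\le\kappa\,d(w)$.

Given $\bp$ and $\bb$, let $u(i)$ be the maximum of $a(i)-\ba^\top\bp$ over all $\ba$ such that $(\ba,\bb)$ is in the adversary's set.
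Note that $\abs{u(i)}\le2$.
We say that $\bp$ is \emph{safe} for $\btheta\in\Delta_k$ if, for every possible feedback $\bb$,
\begin{align}\label{eq:safe}
\btheta^\top\bu+\kappa\sum_id(\theta(i))\,u(i)^2\le\alpha\,\bb^\top\bp .
\end{align}
Algorithm~\ref{alg:select} plays safe distributions.
It normalizes its weights implicitly, in the manner of Audibert and Bubeck~\cite{Audibert2010}.

\begin{algorithm}[h]
\caption{An $(\alpha_k+\varepsilon)$-selection algorithm}\label{alg:select}
\begin{algorithmic}[1]
\STATE Let $\bU_0=\bfzero$.
\FOR{$t\in[T]$}
\STATE Find $\lambda_t$ such that the numbers $\theta_t(i)=w(U_{t-1}(i)-\lambda_t)$ sum to $1$.
\STATE Play a distribution $\bp_t$ that is safe for $\btheta_t$.
\STATE Observe $\bb_t$, compute $\bu_t$ from $\bp_t$ and $\bb_t$, and let $\bU_t=\bU_{t-1}+\bu_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:potential}
If every $\btheta\in\Delta_k$ has a safe distribution, then Algorithm~\ref{alg:select} is an $\alpha$-selection algorithm with rate $2H=400\pi\sqrt{k/\varepsilon}$.
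\end{lemma}
\begin{proof}
Let $\varphi(x)=\int_0^xw$ and $\Phi(\bU)=\min_{\lambda}\bigl[\lambda+\sum_i\varphi(U(i)-\lambda)\bigr]$.
The number $\lambda_t$ exists by continuity, and it attains the minimum for $\bU_{t-1}$ by convexity.
The derivative of $\ln d(w(x))$ is at most $2\kappa$ in absolute value.
Hence $d(w(y))\le2d(w(x))$ for $\abs{y-x}\le2$, and
\[
\varphi(x+u)\le\varphi(x)+w(x)u+\kappa\,d(w(x))u^2\qquad(\abs u\le2).
\]
Using $\lambda_t$ also for $\bU_t$ and applying~\eqref{eq:safe}, we get $\Phi(\bU_t)-\Phi(\bU_{t-1})\le\alpha\,\bb_t^\top\bp_t$.
Moreover, $\Phi(\bfzero)\le0$.

We have $\varphi(x)\ge-H/k$ and $\varphi(x)\ge x-H$ for all $x$.
Apply the second bound to label $i$ and the first to the other labels.
This gives $\Phi(\bU)\ge U(i)-2H$.
Therefore $R_\alpha(i)\le U_T(i)-\alpha\sum_t\bb_t^\top\bp_t\le2H$.
\end{proof}

The left side of~\eqref{eq:safe} is Lipschitz in $\btheta$.
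It is thus enough to compute $\btheta_t$ by bisection to $\ell_1$-accuracy $1/T$, which adds $O(1)$ to the rate.
It remains to find safe distributions.

\begin{lemma}\label{lem:safe-monotone}
In the monotone game, for every $\varepsilon\in(0,1/k]$, every $\btheta$ has a safe distribution, computable with $O(k)$ operations.
\end{lemma}
\begin{proof}
Here $u(i)=(1-p(i))b(i)$ and $u(i)^2\le b(i)$.
So any distribution with
\[
p(i)\ge\frac{\theta(i)+\kappa\,d(\theta(i))}{\alpha+\theta(i)}\qquad(i\in[k])
\]
is safe.
We show that these lower bounds sum to at most $1$.
Let $v(i)=\theta(i)-1/k$ and $D=\sum_id(\theta(i))=\norm\bv^2+\varepsilon$.
Since $\alpha+\theta(i)=1+\varepsilon+v(i)$ and $\sum_iv(i)=0$,
\[
1-\sum_i\frac{\theta(i)}{\alpha+\theta(i)}
=\frac\varepsilon{1+\varepsilon}+\frac1{(1+\varepsilon)^2}\sum_i\frac{\alpha\,v(i)^2}{\alpha+\theta(i)}\ge\frac4{27}D ,
\]
where we used $\varepsilon\le1/2\le\alpha$.
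The terms containing $\kappa$ sum to at most $2\kappa D\le4D/27$.
\end{proof}

For the nonmonotone game, we first allow the player to see the adversary's move.
The next lemma is a weighted version, with an explicit margin, of the inequality behind the $1/2$-approximation of~\cite{Iwata2016}.

\begin{lemma}\label{lem:margin}
Let $k\ge3$, $\btheta\in\Delta_k$, and $(\ba^i,\bb)\in Y$ for $i\in[k]$. Define
\[
S(\bp)=\bb^\top\bp-\sum_i\theta(i)\bigl(a^i(i)-(\ba^i)^\top\bp\bigr).
\]
Then $S^*=\max_{\bp\in\Delta_k}S(\bp)$ is at least $M\norm\btheta^2/31$, where $M=\max_ib(i)\ge0$.
\end{lemma}
\begin{proof}
For a label $m$, let $j$ and $l$ be the two other labels with the largest values $b(j)\ge b(l)$, and let $\beta_m=b(j)+b(l)\ge0$.
Take $\bp=\frac12\be_m+\frac14\be_j+\frac14\be_l$.
For any $(\ba,\bb)\in Y$, the pairwise inequalities bound $a(i)-\ba^\top\bp$ by $b(m)/2$ if $i=m$, by $(3b(j)+b(l))/4$ if $i=j$, and by $b(i)$ otherwise.
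Subtracting these bounds from $\bb^\top\bp$ leaves $\beta_m/4$ for $i=m$, and at least $(b(m)-b(i))/2$ for $i\ne m$. Hence
\begin{align}\label{eq:three}
S^*\ge\frac{\theta(m)\beta_m}4+\frac{b(m)-\btheta^\top\bb}2 .
\end{align}
Let $\gamma=\sum_i\theta(i)(M-b(i))\ge0$.
Choosing $m$ with $b(m)=M$ shows that $\gamma\le2S^*$.

Suppose first that $\theta(i)\le1/3$ for all $i$, and take $\bp=\btheta$.
A feasible $\ba$ has at most one negative entry, and its other entries are at least the absolute value of that entry.
Among the labels other than $i$, no label carries more than half of their total weight.
So $\sum_{i'\ne i}\theta(i')a(i')\ge0$ and $a(i)-\ba^\top\btheta\le(1-\theta(i))b(i)$.
It follows that $S^*\ge\sum_i\theta(i)^2b(i)\ge M\norm\btheta^2-\gamma$, and thus $3S^*\ge M\norm\btheta^2$.

Suppose next that $\theta(m)>1/3$ for some $m$.
Then $b(m)\ge M-3\gamma$.
Now~\eqref{eq:three} gives $S^*\ge\beta_m/12-\gamma$, so $\beta_m\le36S^*$.
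Take $\bp=\be_m$.
For $i\ne m$ and a third label $i'$, we have $a(i)-a(m)\le a(i)+a(i')\le\beta_m$.
Therefore $S^*\ge b(m)-\frac23\beta_m\ge M-30S^*$.
\end{proof}

\begin{lemma}\label{lem:safe-general}
In the nonmonotone game with $k\ge3$ and $\varepsilon=1/k$, every $\btheta$ has a safe distribution, computable by linear programming.
\end{lemma}
\begin{proof}
Here $\alpha=1$ and $\sum_id(\theta(i))=\norm\btheta^2$.
We first show that $\abs{u(i)}\le2\abs{b(i)}$.
The upper bound follows from $a(i)-a(i')\le2a(i)\le2b(i)$ for $i'\neq i$.
For the lower bound, let $\nu=\max\{0,-\min_{i'}b(i')\}\le\abs{b(i)}$, and use the feasible vector $\ba$ that equals $-\nu$ at one minimizer of $\bb$ and $\nu$ elsewhere.
Reading labels modulo $k$, we also have $\abs{b(i)}\le b(i)+b(i+1)+b(i+2)$.
Hence $\bp$ is safe if
\begin{align}\label{eq:LP}
S(\bp)-4\kappa\sum_id(\theta(i))\bigl(b(i)+b(i+1)+b(i+2)\bigr)\ge0
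\end{align}
for all $(\bb,\ba^1,\dots,\ba^k)$ with $(\ba^i,\bb)\in Y$.
The subtracted term is at most $12\kappa M\norm\btheta^2$, and $12\kappa<1/31$.
By Lemma~\ref{lem:margin}, each such tuple has a $\bp$ satisfying~\eqref{eq:LP}.
The left side is biaffine on a product of polytopes, so the minimax theorem gives one $\bp$ that works for all tuples.
Dualizing the inner minimization yields a linear program of size polynomial in $k$.
\end{proof}

\begin{remark}
We use one vector $\ba^i$ for each label.
The linear program in the July 2018 version of~\cite[Algorithm~2]{Soma2019} uses a single $\ba$, although the subsequent update maximizes separately for each label.
The difference matters.
In the monotone game with $\alpha=\alpha_k$ and $\btheta\in\Delta_k$, the choice $\bp=\btheta$ solves that program, but $\btheta^\top\bu-\alpha_k\bb^\top\bp=\sum_i\theta(i)b(i)(1/k-\theta(i))$ can be positive.
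Our proofs do not use that step of~\cite{Soma2019}.
\end{remark}

\begin{lemma}\label{lem:two}
For $k=2$ and every $\eta>0$, a deterministic polynomial-time algorithm for the nonmonotone game guarantees $p_t(i)\ge1/4$ and $\max_iR_1(i)\le1/\eta+2\eta\sum_t\norm{\bb_t}_1$.
\end{lemma}
\begin{proof}
Let $\btheta_t\in\Delta_2$ follow projected gradient ascent with step $\eta$ on the gains $\bu_t=(2p_t(2)b_t(1),\,2p_t(1)b_t(2))$, and play $p_t(i)=(1+2\theta_t(i))/4$.
The pairwise inequality gives $a_t(i)-\ba_t^\top\bp_t\le u_t(i)$, and direct substitution gives
\[
\btheta_t^\top\bu_t-\bb_t^\top\bp_t=-\tfrac14\bigl(\theta_t(1)-\theta_t(2)\bigr)^2\bigl(b_t(1)+b_t(2)\bigr)\le0.
\]
So $R_1(i)\le\sum_t(u_t(i)-\btheta_t^\top\bu_t)$.
By Zinkevich's bound~\cite{Zinkevich2003} for a set of diameter $\sqrt2$, this is at most $1/\eta+\frac\eta2\sum_t\norm{\bu_t}^2$.
Finally, $\norm{\bu_t}^2\le4\norm{\bb_t}_1$.
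\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
(i) Lemma~\ref{lem:cube} is the lower bound.
Lemmas~\ref{lem:potential} and~\ref{lem:safe-monotone} give $R_{\alpha_k}(i)\le O(\sqrt{k/\varepsilon})+\varepsilon T$.
Take $\varepsilon=(k/T^2)^{1/3}\le1/k$.

(ii) Lemmas~\ref{lem:potential} and~\ref{lem:safe-general} give the rate $O(k)$.
For $k\ge50$, the lower bound is Lemma~\ref{lem:linear}, followed by rounds with $\ba_t=\bb_t=\bfzero$.
For $3\le k<50$, one round with $\bb_1=\be_{i^*}$ and uniform $i^*$ gives $\E\Lambda_1=1-2/k\ge1/3$.

(iii) The upper bound is Lemma~\ref{lem:two} with $\eta=1/\sqrt T$.
For the lower bound, let $\ba_t=\bb_t=(\sigma_t,-\sigma_t)$ with independent random signs.
Then $\E\max_iR_1(i)=\E\abs{\sum_t\sigma_t}\ge\sqrt{T/3}$.
\end{proof}

\section{Optimal regret of prefix algorithms}\label{sec:regret}
We now turn to online $k$-submodular maximization.

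\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $T\ge nk^2$.
Against an oblivious adversary, the minimax value of $\E[\regret_\rho]$ over prefix algorithms is
\begin{enumerate}
\item[(i)] $\Theta((n^2kT)^{1/3})$ for monotone functions, $\rho=\rho_k$, $k\ge2$, and $T\le(2k)^{n/2-1}$;
\item[(ii)] $\Theta(nk)$ for general functions, $\rho=1/2$, and $k\ge3$;
\item[(iii)] $\Theta(\sqrt{nT})$ for general functions, $\rho=1/2$, $k=2$, and $T\le e^{n/24}$.
\end{enumerate}
The upper bounds hold for all $n$ and all $T\ge nk^2$, with polynomial time and $O(nk)$ queries per round.
The lower bound in (ii) already holds for monotone functions.
\end{theorem}

\subsection{Upper bounds}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:reduction} to a maximizer $\bo\in[k]^V$ of $\sum_tf_t$.
For (i), Algorithm~\ref{alg:select} gives $\E[\regret_{\rho_k}]\le O(n\sqrt{k/\varepsilon})+\varepsilon T$, and we take $\varepsilon=(n^2k/T^2)^{1/3}\le1/k$.
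For (ii), each of the $n$ games has rate $O(k)$.

For (iii), use Lemma~\ref{lem:two}.
For $J\subseteq V$, let $g(J)$ be the value of $f_t$ on the vector that equals $\bx_t$ on $J$ and $0$ elsewhere.
This set function is submodular.
If $J$ is the set of elements with $b_t^{(j)}(x_t(j))>0$, then
\[
\sum_j\abs{b_t^{(j)}(x_t(j))}\le2\bigl(g(J)-g(\emptyset)\bigr)-\bigl(g(V)-g(\emptyset)\bigr)\le2.
\]
Each label is sampled with probability at least $1/4$, so $\E\sum_j\norm{\bb_t^{(j)}}_1\le8$.
The expected regret is at most $n/\eta+16\eta T$, and we take $\eta=\sqrt{n/T}$.
\end{proof}

\subsection{Monotone hard instances}
Let $h$ be a monotone $k$-submodular function with values in $[0,1]$ and $h(\bfzero)=0$.
For $\bb\in[0,1]^k$ and $i\in[k]$, we put a new element, with label $z$, in front of the elements of $h$.
With the convention $b(0)=0$, define
\begin{align}\label{eq:G}
G_{\bb,i,h}(z,\by)=\tfrac12\Bigl(b(z)+\bigl(1-b(z)\one[z\ne i]\bigr)h(\by)\Bigr).
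\end{align}
For fixed $z$, this is a constant plus a nonnegative multiple of $h$.
The marginal gain of the label $z$ is $\frac12b(z)(1-\one[z\ne i]h(\by))$, which is nonnegative and nonincreasing in $\by$.
So $G_{\bb,i,h}$ is again monotone and $k$-submodular, takes values in $[0,1]$, and vanishes at $\bfzero$.
Its restriction to the new element is $b(z)/2$, which does not depend on $i$.

\begin{lemma}\label{lem:transfer}
Let $n\ge4$, $m=\lfloor n/2\rfloor$, $r=n-m$, and $mT'\le T$.
Suppose that a distribution of $(\bb_1,\dots,\bb_{T'},i^*)$ gives $\E\Lambda_{\alpha_k}\ge L\ge0$ against every player.
Then there are random monotone $k$-submodular functions $f_1,\dots,f_T$, equal to zero after round $mT'$, on which every prefix algorithm has
\[
\E[\regret_{\rho_k}]\ge m\Bigl(\frac L4-T'(2k)^{1-r}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $W$ be the set of the last $r$ elements, and give them independent uniform labels $o(j)$.
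Let $h_1=\one[x(n)\ne0]$.
For $s<r$, obtain $h_{s+1}$ from $h_s$ by~\eqref{eq:G}, with new element $n-s$, $\bb=(1,\dots,1)$, and $i=o(n-s)$.
Put $h=h_r$.
By induction, $h(\bo)=1$, and $h|_j$ does not depend on the labels $o(l)$ with $l\ge j$.

Suppose that each element of $W$ is labeled and agrees with $\bo$ independently with probability $1/k$.
The means $\bar h_s$ of $h_s$ then satisfy $\bar h_1=1$ and $\bar h_{s+1}=(1+\bar h_s/k)/2$.
The fixed point of this recursion is $\rho_k$, so $\bar h_r\le\rho_k+\xi$ with $\xi=(2k)^{1-r}$.

Divide the first $mT'$ rounds into $m$ blocks of length $T'$.
For block $j\in[m]$, draw an independent sample of the given distribution, call its label $o(j)$, and let
\[
f_t(\bx)=G_{\bb_t,o(j),h}\bigl(x(j),(x(l))_{l\in W}\bigr)
\]
for the rounds $t$ of the block.
The restrictions of these functions to $[m]$ are determined by the vectors $\bb_t$.
Hence, within block $j$, the label $z=x_t(j)$ depends only on the earlier vectors of the block and on data independent of the block.
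So $\bp_t=\be_z$ is a legitimate player of the selection game.

Lemma~\ref{lem:guess} applies with $Z$ equal to the $m$ samples.
Since $f_t(\bo)=(1+b_t(o(j)))/2$, we get
\begin{align*}
\E[\rho_kf_t(\bo)-f_t(\bx_t)\mid Z]
&\ge\tfrac12\Bigl(\rho_kb_t(o(j))+\rho_kb_t(z)\one[z\ne o(j)]-b_t(z)-\xi\Bigr)\\
&=\frac{\rho_k}2\Bigl(b_t(o(j))\one[z\ne o(j)]-\alpha_kb_t(z)\Bigr)-\frac\xi2 .
\end{align*}
The last bracket is a term of $\Lambda_{\alpha_k}$.
Sum over the rounds and use $\rho_k\ge1/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(i) and (ii)]
For (i), combine Lemmas~\ref{lem:cube} and~\ref{lem:transfer} with $T'=\lfloor T/m\rfloor\ge T/n\ge k^2$.
The assumption on $T$ gives $mT'(2k)^{1-r}\le1$.
So the expected regret is at least $\frac{c_0}4m(kT/n)^{1/3}-1$, which is $\Omega((n^2kT)^{1/3})$ for $n\ge n_0$.

For (ii) with $k\ge50$, use Lemma~\ref{lem:linear} instead, with $T'=s^2$.
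Replacing $\rho_k$ by $1/2$ costs at most $1/(4k-2)$ in each of the $ms^2$ nonzero rounds, and $(2k)^{1-r}\le1/(2k)$. Hence
\[
\E[\regret_{1/2}]\ge m\Bigl(\frac{0.19s}4-\frac{s^2}k\Bigr)\ge\frac{ms}{40}=\Omega(nk).
\]
For $3\le k<50$, take a uniform $\bo\in[k]^V$, let $f_j(\bx)=\one[x(j)=o(j)]$ for $j\le n$, and let the later functions be zero.
The expected regret is $n(1/2-1/k)\ge n/6$.
\end{proof}

\subsection{Bisubmodular hard instances}
Let $k=2$.
For an element with a hidden label $o(j)$, we write $+$ for this label and $-$ for the other.
Values of functions are listed in the order $0,+,-$.

Call a pair of functions $(P,Q)$ on the same ground set \emph{admissible} if both are monotone and vanish at $\bfzero$, if $Q\le P$ and $P+Q\le1$, and if $P$ and $P-Q$ are bisubmodular.

\begin{lemma}\label{lem:compose}
Let $(P,Q)$ be admissible, and let $A,B,C$ be functions on a disjoint ground set.
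Suppose that $B$ is nonincreasing, $C$ is nondecreasing, $B\ge C\ge0$, and $A$, $A+B$, and $A-C$ are bisubmodular.
Then $A+BP-CQ$ is bisubmodular on the union of the ground sets.
\end{lemma}
\begin{proof}
The two expressions
\[
A+BP-CQ=(1-P-Q)A+P(A+B)+Q(A-C)=A+(B-C)P+C(P-Q)
\]
show that the function is bisubmodular on either ground set when the labels of the other are fixed.
A second difference with one element from each ground set has the form $\Delta B\,\Delta P-\Delta C\,\Delta Q\le0$.
\end{proof}

We will use the following functions of one element:
\begin{align}\label{eq:single}
A'=(0,1,1),\qquad B'=(2,2,0),\qquad C'=(0,2,0).
\end{align}
The pair sums of $A'$, $A'+B'$, and $A'-C'$ are $2$, $0$, and $0$, so this triple satisfies the hypotheses of Lemma~\ref{lem:compose}.

\begin{lemma}\label{lem:tail}
For every $r\ge1$, there is an admissible pair $(P,Q)$ on $r$ ordered elements such that:
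\begin{enumerate}
\item[(a)] $P=1$ and $Q=0$ at $(+,\dots,+)$;
\item[(b)] the mean of $P-Q$ over $\{+,-\}^r$ is $(1+3^{1-r})/2$;
\item[(c)] if all entries after the $l$th are $0$, then $P$ and $Q$ do not depend on the sign of the $l$th entry.
\end{enumerate}
\end{lemma}
\begin{proof}
For $r=1$, take $P=(0,1,1)$ and $Q=0$.
Given $(P,Q)$, put a new element in front and define, according to its label,
\[
\tilde P=\tfrac13\,(2P,\ 1+2P,\ 1+P),\qquad\tilde Q=\tfrac13\,(0,\ 2Q,\ P).
\]
These functions are monotone, vanish at $\bfzero$, and satisfy $\tilde Q\le\tilde P$ and $\tilde P+\tilde Q\le1$.
We have $3(\tilde P-\tilde Q)=A'+B'P-C'Q$ and $3\tilde P=A'+(2,2,1)P$.
Both are bisubmodular by Lemma~\ref{lem:compose}.
Properties (a) and (c) are inherited; for the new element, (c) follows by setting $P=Q=0$.
The mean in (b) changes by the map $x\mapsto(1+x)/3$.
\end{proof}

Next we construct $A,B,C$ on $r$ elements with labels $\by$ and one further element with label $z\in\{0,1,2\}$.
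Consider the following functions of two elements, where rows correspond to the earlier element:
\[
A^\circ=\begin{pmatrix}0&2&2\\3&5&5\\3&3&3\end{pmatrix},\qquad
B^\circ=\begin{pmatrix}4&4&2\\4&4&0\\0&0&0\end{pmatrix},\qquad
C^\circ=\begin{pmatrix}0&0&0\\0&4&0\\0&0&0\end{pmatrix}.
\]
The function $B^\circ$ is nonincreasing, $C^\circ$ is nondecreasing, and they agree when both elements are labeled.
The table lists the second differences, and the pair sums of each element when the other element is $0,+,-$.
\[
\begin{array}{c|cccc|c|c}
&++&+-&-+&--&\text{earlier element}&\text{later element}\\\hline
A^\circ&0&0&-2&-2&6,\ 4,\ 4&4,\ 4,\ 0\\
A^\circ+B^\circ&0&-2&-2&0&2,\ 0,\ 0&2,\ 0,\ 0\\
A^\circ-C^\circ&-4&0&-2&-2&6,\ 0,\ 4&4,\ 0,\ 0
\end{array}
\]
Let $\bar A(\by)=\sum_{j<l}A^\circ(y(j),y(l))+r\sum_jA'(y(j))$, and define $\bar B$ and $\bar C$ in the same way.
For uniform $\by\in\{+,-\}^r$, the means of $2A^\circ+B^\circ$ and $2A'+B'$ are $9$ and $3$. Hence
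\begin{align}\label{eq:balance}
\E[2\bar A(\by)+\bar B(\by)]=(\bar A+\bar B)(+,\dots,+)=9\binom r2+3r^2=:F_0 .
\end{align}

Let $N$ be the number of entries of $\by$ equal to $-$, and let $N'$ be the number equal to $-$ or $0$.
Put $K(s)=\frac12\max\{r/4-s,0\}^2$ and $\nabla K(s)=K(s+1)-K(s)$. For $s\ge0$,
\begin{align}\label{eq:K}
-r/4\le\nabla K(s)\le0,\qquad0\le\nabla K(s+1)-\nabla K(s)\le1 .
\end{align}
Let $\chi(0)=0$, $\chi(1)=1$, and $\chi(2)=-1$. For $\sigma\in\{-1,1\}$, define
\[
A=\bar A+\one[z\ne0]K(N)+\sigma\chi(z)K(0),\qquad B=\bar B-K(N),\qquad C=\bar C-K(N').
\]
The term with $\sigma$ carries the hard sequence of the game.
The term $\one[z\ne0]K(N)$ keeps $A$ nonnegative, and it vanishes once a quarter of the entries of $\by$ are wrong.

\begin{lemma}\label{lem:valid}
With $(P,Q)$ from Lemma~\ref{lem:tail}, the function $F_\sigma=A+BP-CQ$ is bisubmodular and takes values in $[0,8r^2]$.
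\end{lemma}
\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:compose}, using the table and~\eqref{eq:K}.
Assigning $-$ decreases $\bar B$ by at least $2r$, changes $K(N)$ by at most $r/4$, and leaves $N'$ unchanged.
Assigning $+$ increases $\bar C$ by at least $2r$, changes $K(N')$ by at most $r/4$, and leaves $N$ unchanged.
So $B$ is nonincreasing and $C$ is nondecreasing.
We have $C(\bfzero)=0$, and $B=C$ when $\by$ has no zero entry.
Comparing $\by$ with any completion gives $B\ge C\ge0$.

The term $\sigma\chi(z)K(0)$ contributes nothing to pair sums or second differences.
In each of $A$, $A+B$, and $A-C$, the pair sum of $z$ is $2K(N)\ge0$, and a second difference involving $z$ is $0$ or $\nabla K(N)\le0$.
It remains to check the conditions on $\by$ for fixed $z$.
\begin{itemize}
\item In $A$, the term $K(N)$ affects only the second differences of type $--$, which remain at most $-2+1$.
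Each pair sum is at least $2r-r/4$.
\item In $A+B$, the function $\bar A+\bar B$ is bisubmodular.
The remaining term $-\one[z=0]K(N)$ has nonnegative marginal gains and nonpositive second differences.
\item In $A-C$, the terms added to $\bar A-\bar C$ are $\one[z\ne0]K(N)+K(N')$.
The second differences of types $--$ and $++$ are at most $-2+1$ and $-4+1$, and the mixed types are unaffected.
Consider an unlabeled element, and let $\zeta$ be the number of other zero entries of $\by$.
Its pair sum in $\bar A-\bar C$ is at least $4\zeta$.
The added terms contribute at least $\nabla K(N)-\nabla K(N+\zeta)\ge-\zeta$.
\end{itemize}
Thus $F_\sigma$ is bisubmodular.
Since $\bar A\ge rN$ and $K(N)\ge K(0)-rN/4$, we have $F_\sigma\ge A\ge0$.
Finally, $F_\sigma\le A+B\le F_0+K(0)\le8r^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(iii)]
Let $r=\lfloor n/3\rfloor$, $m=n-2r$, and $T'=\lfloor T/m\rfloor$.
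The first $r$ elements carry $\by$, and the last $r$ carry $(P,Q)$.
These $2r$ elements form the set $W$ and receive independent uniform hidden labels.
Divide the first $mT'$ rounds into $m$ blocks of length $T'$, and let $\sigma_t$ be independent random signs.
In block $j$, let $f_t=F_{\sigma_t}/(8r^2)$ with $z=x(r+j)$.
The later functions are zero.

The restriction of $F_\sigma$ to the first $r$ elements is $\bar A$.
It does not depend on the sign of the last nonzero entry, because $A^\circ(\cdot,+)=A^\circ(\cdot,-)$, $A^\circ(+,0)=A^\circ(-,0)$, and $A'(+)=A'(-)$.
Together with Lemma~\ref{lem:tail}(c), this shows that Lemma~\ref{lem:guess} applies with $Z=(\sigma_t)_t$.
So in each round, the player's signs on $W$ are independent and uniform.

On the player's labeling we have $B=C\le\bar B\le4r^2$, and therefore
\[
F_{\sigma_t}\le\bar A+K(N)+\sigma_t\chi(z)K(0)+\bar B\,(P-Q).
\]
The third term has mean zero, because $\bx_t$ is independent of $\sigma_t$.
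Hoeffding's inequality gives $\E K(N)\le K(0)\Pr[N<r/4]\le K(0)e^{-r/8}$, where $K(0)=r^2/32$.
By~\eqref{eq:balance} and Lemma~\ref{lem:tail}(b),
\[
\E f_t(\bx_t)\le\frac{F_0/2+K(0)e^{-r/8}+2r^23^{1-r}}{8r^2}\le\frac{F_0}{16r^2}+e^{-r/8}.
\]

Let the comparator use the hidden labels on $W$.
For element $r+j$, let it use the label $z$ that maximizes $\chi(z)\sum_t\sigma_t$, where the sum is over block $j$.
In that block, its value under $F_{\sigma_t}$ is $A+B=F_0+\sigma_t\chi(z)K(0)$. Hence
\[
\E[\regret_{1/2}]\ge\frac{K(0)}{16r^2}\,m\sqrt{T'/3}-Te^{-r/8}\ge\frac1{512}\sqrt{\frac{nT}{18}}-2,
\]
where we used $T'\ge T/(2m)$, $m\ge n/3$, and $T\le e^{n/24}$.
This is $\Omega(\sqrt{nT})$ for $n\ge n_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aggarwal2026} V.~Aggarwal, ``Geometry-dependent approximation for non-monotone $k$-submodular maximization,'' arXiv:2610.04049, 2026.
\bibitem{Arora2012} S.~Arora, E.~Hazan, and S.~Kale, ``The multiplicative weights update method: a meta-algorithm and applications,'' \emph{Theory of Computing}, vol.~8, 2012.
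\bibitem{Audibert2010} J.-Y.~Audibert and S.~Bubeck, ``Regret bounds and minimax policies under partial monitoring,'' \emph{Journal of Machine Learning Research}, vol.~11, 2010.
\bibitem{Chen2026} S.~Chen, ``A tight oracle threshold for $k$-submodular maximization,'' arXiv:2610.26677, 2026.
\bibitem{Feige2011} U.~Feige, V.~S.~Mirrokni, and J.~Vondr\'ak, ``Maximizing non-monotone submodular functions,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.
\bibitem{Harvey2020} N.~J.~A.~Harvey, C.~Liaw, and T.~Soma, ``Improved algorithms for online submodular maximization via first-order regret bounds,'' in \emph{NeurIPS}, 2020.
\bibitem{Hazan2012} E.~Hazan and S.~Kale, ``Online submodular minimization,'' \emph{Journal of Machine Learning Research}, vol.~13, 2012.
\bibitem{Huang2014} N.~Huang and A.~Borodin, ``Bounds on double-sided myopic algorithms for unconstrained non-monotone submodular maximization,'' arXiv:1312.2173, 2013.
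\bibitem{Huber2012} A.~Huber and V.~Kolmogorov, ``Towards minimizing $k$-submodular functions,'' in \emph{ISCO}, 2012.
\bibitem{Iwata2016} S.~Iwata, S.~Tanigawa, and Y.~Yoshida, ``Improved approximation algorithms for $k$-submodular function maximization,'' in \emph{SODA}, 2016.
\bibitem{Mannor2013} S.~Mannor and V.~Perchet, ``Approachability, fast and slow,'' in \emph{COLT}, 2013.
\bibitem{Niazadeh2023} R.~Niazadeh, N.~Golrezaei, J.~Wang, F.~Susan, and A.~Badanidiyuru, ``Online learning via offline greedy algorithms: applications in market design and optimization,'' \emph{Management Science}, vol.~69, 2023.
\bibitem{Oshima2021} H.~Oshima, ``Improved randomized algorithm for $k$-submodular function maximization,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~35, 2021.
\bibitem{Roughgarden2018} T.~Roughgarden and J.~R.~Wang, ``An optimal learning algorithm for online unconstrained submodular maximization,'' in \emph{COLT}, 2018.
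\bibitem{Soma2019} T.~Soma, ``No-regret algorithms for online $k$-submodular maximization,'' in \emph{AISTATS}, 2019. Numbering refers to arXiv:1807.04965, July 2018.
\bibitem{Ward2016} J.~Ward and S.~\v{Z}ivn\'y, ``Maximizing $k$-submodular functions and beyond,'' \emph{ACM Transactions on Algorithms}, vol.~12, 2016.
\bibitem{Zinkevich2003} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
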